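# Consensus Values Can Determine the Entire Network History in Discrete-Time Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a discussion can be recovered from its outcome. We study discrete-time polar opinion dynamics over a repeatedly jointly strongly connected network whose positive weights are bounded below. We observe only the consensus map, which sends the initial opinions to the value finally agreed upon. For stubborn positives, or stubborn neutrals with opinions of one sign, whose self-weights are at most $3/4$, we prove that this scalar function determines every influence weight at every time. The network may be directed, aperiodic, and disconnected at each step. The theorem extends to a class of unknown, agent-dependent analytic susceptibility functions, which are recovered together with the weights up to one unavoidable scale factor per agent. If the susceptibilities are known and the weight matrices come from a known finite set, a bounded number of generic discussions, started in a suitable cube, determines the whole infinite sequence. In that case $O(t)$ digits of their outcomes determine the first $t$ networks. For periodic sequences of strongly connected networks, we prove uniqueness with no upper bound on the self-weights, for any known nonconstant polynomial susceptibilities that satisfy a nondegeneracy condition.

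## I. Introduction

A basic question in opinion dynamics is how the outcome of a discussion depends on who listened to whom. In the DeGroot model [1], the outcome is a weighted average of the initial opinions. However the network changes over time, its effect on the outcome is summarized by $n-1$ numbers.

Work on identifying influence networks has therefore had to get around consensus. Wai, Scaglione and Leshem [2] observe that the network disappears from the steady-state equations, and use stubborn agents to prevent agreement. They recover a fixed weight matrix, or the mean of a random one, from the limiting opinions of the agents. Ravazzi et al. [3] use the initial and final opinions of the Friedkin–Johnsen model, and note that the problem is ill posed in the DeGroot case. Other methods use snapshots taken before agreement [4], time series [5], or snapshots at a relative equilibrium [6]. Vizuete and Hendrickx [7] show that nonlinearity can improve identifiability when the graph is known and every node receives an external input. In all these works, the object recovered does not change with time.

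In polar opinion dynamics, an individual's susceptibility depends on her current opinion. The model was introduced in continuous time by Amelkin, Bullo and Singh [8], and extended to antagonistic interactions in [9]. Liu, Ye, Anderson, Başar and Nedić [10] formulated it in discrete time over time-varying graphs. They showed that one agent holding the stubborn opinion dictates the outcome, and noticed that a discrete update can jump across that opinion. They left open the quantitative effect of susceptibility on the consensus value.

We show that this effect cannot in general be described by any summary that discards part of the network's history. Throughout, we keep the assumptions of [10] on weights and connectivity.

- Theorem 1 shows that the consensus map determines the update rule at every time, and hence every trajectory. The agents must share a stubborn opinion, with susceptibilities that are analytic, increasing and unbounded in the distance from it. The self-weights must satisfy a condition that holds if they are constant and less than $1$, or if they are at most $3/4$ and the susceptibilities are convex.
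- Theorem 2 treats finite data under the same conditions, with known susceptibilities. For a finite set of possible weight matrices, a bounded number of outcomes determines the infinite sequence.
- Theorem 3 treats known nonconstant polynomial susceptibilities, including stubborn extremists and mixed populations, on periodic sequences of strongly connected graphs. It needs a nondegeneracy condition, which is automatic for identical agents.

These are uniqueness and stability results, and we do not claim an efficient algorithm. They assume that the same sequence of networks governs each observed discussion.

The idea of continuing a function analytically and reading off its layers from its singularities is due to Fefferman [11], who used it for neural networks of finite depth. Here the depth is infinite, and the two observations of [10] supply the point to look for. The covering argument in Theorem 2 follows the theory of generic embeddings [12], [13]. Sontag [14] proved a related result for finitely many parameters.

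Section II defines the consensus map. Section III contains the main results, Section IV gives examples and shows that some hypotheses are needed, and Section V concludes.

### A. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. For $x\in\mathbb C^n$, let $|x|_*=\max_{i,j}|x_i-x_j|$. The graph of a matrix $W$ has an arc $(j,i)$ when $w_{ij}\ne0$, and $j$ is then a neighbor of $i$. "Analytic" means real analytic. When two systems are compared, the quantities of the second carry a tilde.

## II. The General Model

There are $n\ge2$ agents. At time $t=0,1,\dots$, agent $i$ sets
$$
x_i(t+1)=x_i(t)+f_i(x_i(t))\sum_j w_{ij}(t)\big(x_j(t)-x_i(t)\big). \tag{1}
$$
With $F(x)=\operatorname{diag}(f_i(x_i))$ and $L(t)=I-W(t)$, this reads $x(t+1)=T_t(x(t))$, where
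$$
T_t(x)=S_t(x)x,\qquad S_t(x)=I-F(x)L(t).
$$
We call $\ell_i(t)=1-w_{ii}(t)$ the *openness* of agent $i$. The following is equivalent to the weight and connectivity assumptions of [10].

**Assumption 1.** Each $W(t)$ is stochastic with positive diagonal. There are $\beta>0$ and an integer $B$ such that every positive weight is at least $\beta$, and the union of any $B$ consecutive graphs is strongly connected.

Let $\mathcal J$ be an open interval on which every $f_i$ is analytic with values in $(0,1]$.

**Lemma 1.** Suppose that Assumption 1 holds, and let $Q=[a,b]^n\subset\mathcal J^n$. Then $Q$ is invariant, and the trajectory from $x\in Q$ satisfies
$$
\|x(t)-C(x)\mathbf 1\|\le K\theta^t \tag{2}
$$
for some $C(x)\in[a,b]$. The function $C$ extends holomorphically to a convex complex neighborhood of $Q$, where it is bounded by $K$. The neighborhood, $K$ and $\theta\in(0,1)$ depend only on $Q$, $\beta$, $B$ and the $f_i$.

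*Proof:* Let $\underline f>0$ be the minimum of the $f_i$ on $[a,b]$. For $x\in Q$, the matrix $S_t(x)$ is stochastic and entrywise at least $\underline fW(t)$. In particular, $Q$ is invariant.

Put $m=(n-1)B$. The set of agents reached from a given agent gains a member in every $B$ steps until it equals $[n]$. Thus a product of $m$ consecutive matrices $S_t$ has all entries at least $(\underline f\beta)^m$. It therefore contracts $|\cdot|_*$ on $\mathbb C^n$ by the factor $1-n(\underline f\beta)^m$. The largest opinion cannot increase and the smallest cannot decrease, so (2) follows.

Let $\mathcal T$ be any composition of $m$ consecutive update maps. Then $\mathcal T(x)=S(x)x$, where $S(x)\mathbf 1=\mathbf 1$ and $S$ is holomorphic near $Q$, with bounds uniform in the weights. Hence there are $r>0$, $\rho<1$ and $K_1\ge1$ such that every complex $x$ within distance $r$ of $Q$ satisfies
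$$
|\mathcal Tx|_*\le\rho|x|_*,\qquad \|\mathcal Tx-x\|\le K_1|x|_*,\qquad \operatorname{dist}(\mathcal Tx,Q)\le K_1\operatorname{dist}(x,Q).
$$
Choose $j$ with $K_1\rho^j(b-a+2r)/(1-\rho)<r/2$, and start within distance $r/(2K_1^j)$ of $Q$. Observed every $m$ steps, the trajectory stays within $r/2$ of $Q$ for $j$ blocks, and afterwards moves by less than $r/2$ in total. It converges uniformly in the starting point, so the limit is bounded and holomorphic. ∎

We call the analytic function $C:\mathcal J^n\to\mathcal J$ the *consensus map*. Let $C_t$ be the consensus map of the sequence $W(t),W(t+1),\dots$. Then $C=C_0$, and
$$
C_t=C_{t+1}\circ T_t,\qquad C_t(c\mathbf 1)=c. \tag{3}
$$

**Remark 1.** If the $f_i$ are constant, $C$ is linear. In continuous time, $\dot x=-F(x)L(t)x$ conserves $\sum_i\pi_i\int^{x_i}ds/f_i(s)$ whenever $\pi^\top L(t)=0$ for all $t$ (cf. [15]). In both settings, all doubly stochastic networks that reach consensus have the same consensus map. Our results thus depend on both discrete time and state dependence. □

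## III. Susceptibility Functions

We first consider agents who share a stubborn opinion, on networks with no temporal pattern. We then consider mixed populations on periodic networks.

### A. Stubborn Positives and Stubborn Neutrals

*Motivation:* Juries are the example given in [10] for stubborn positives, whose susceptibility is $(1-x)/2$. A jury announces its conclusion and keeps its deliberation private. For a body that follows the same private procedure from case to case, it is natural to ask how much the conclusions disclose.

*Analysis:* An affine change of the opinion scale preserves the form of (1), so we place the stubborn opinion at $0$. Using $(1-x)/2$ as the opinion, stubborn positives have $f_i(s)=s$. Stubborn neutrals have $f_i(s)=s^2$, and by symmetry we take their opinions to be positive. Both satisfy the following assumption. In this subsection $\mathcal J=(0,1)$.

**Assumption 2.** Each $f_i$ is an increasing homeomorphism of $[0,\infty)$, is analytic on $(0,\infty)$, and satisfies $f_i(1)\le1$.

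The maps $T_t$ are now defined on all of $[0,\infty)^n$, and
$$
T_t(x)_i=\phi_{i,t}(x_i)+f_i(x_i)\sum_{j\ne i}w_{ij}(t)x_j,\qquad \phi_{i,t}(s)=s\big(1-\ell_i(t)f_i(s)\big). \tag{4}
$$
When $\ell_i(t)>0$, let $z_i(t)>1$ be the unique positive zero of $\phi_{i,t}$, and let $M_i(t)<z_i(t)$ be the maximum value of $\phi_{i,t}$.

**Assumption 3.** For all $i$ and $t$, we have $\ell_i(t)>0$, and $M_i(t)<z_i(r)$ for every $r>t$.

The first part says that each agent listens to someone else at each step. Given this, the second part holds if $\ell_i(t)$ is nonincreasing in $t$, since then $z_i(t)\le z_i(r)$. It also holds if $f_i$ is convex and $\ell_i(r)<4\ell_i(t)$ for all $r>t$. Indeed, for $0\le s\le z_i(t)$, convexity gives
$$
f_i(\phi_{i,t}(s))\le\big(1-\ell_i(t)f_i(s)\big)f_i(s)\le\frac1{4\ell_i(t)}<\frac1{\ell_i(r)}=f_i(z_i(r)).
$$
For stubborn positives and neutrals, Assumption 3 therefore holds whenever all self-weights are at most $3/4$. This includes equal weights on all neighbors, provided each agent always has a neighbor other than herself.

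**Theorem 1.** Suppose that two systems satisfy Assumptions 1–3, and that their consensus maps agree on a nonempty open subset of $(0,1)^n$. Then $T_t=\tilde T_t$ for all $t\ge0$. Equivalently, there are constants $\gamma_i>0$ such that
$$
\tilde f_i=\gamma_if_i,\qquad \tilde w_{ij}(t)=w_{ij}(t)/\gamma_i\quad(j\ne i,\ t\ge0). \tag{5}
$$
In particular, if $f_i(1)=\tilde f_i(1)$ for all $i$, the two systems have the same susceptibility functions and the same weight matrix at every time.

The proof needs two lemmas. The first extends a conclusion of [10, Theorems 1 and 3] to Assumption 2.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold, and let $x^*\in[0,1)^n$ have a zero entry. Then, for every $t$, $C_t(x)\to0$ as $x\to x^*$ within $(0,1)^n$.

*Proof:* It suffices to take $t=0$. On $[0,1]^n$, the matrices $S_t(x)$ are stochastic with positive diagonal. Along the trajectory $x^*(t)$, the zero entry stays zero and the maximum decreases to some $\mu\ge0$.

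Suppose that $\mu>0$. Choose $t_k\to\infty$ such that $x^*(t_k+s)$ and $W(t_k+s)$ converge for every integer $s\ge0$. The limit is a trajectory of a system satisfying Assumption 1. Its maximum is always $\mu$, and one entry is always zero.

Let $\mathcal M(s)$ be the set of agents with opinion $\mu$ in this limit. It is a nonempty proper subset of $[n]$. No agent can enter it, because the diagonal of $S_t$ is positive. A member with a neighbor outside it must leave, because $f_i(\mu)>0$. By joint connectivity, $\mathcal M(s)$ loses a member in every $B$ steps, which is impossible. Hence $\mu=0$.

Finally, $0<C(x)\le\max_jx_j(t)$ for every $t$. Let $x\to x^*$ and then $t\to\infty$. ∎

Fix an agent $i$. Write $(s,y)$ for the vector with $i$th entry $s$ and other entries $y=(y_j)_{j\ne i}$. Put $\ell=\ell_i(0)$ and
$$
\bar y=\frac1\ell\sum_{j\ne i}w_{ij}(0)y_j .
$$
For $s>0$, the $i$th entry of $T_0(s,y)$ is $s\,[1-\ell f_i(s)(1-\bar y/s)]$. The product $\ell f_i(s)(1-\bar y/s)$ is nonpositive for $s\le\bar y$, and increases strictly to infinity afterwards. So this entry has a unique positive zero $\sigma(y)$ and is positive before it. The zero is characterized by
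$$
\bar y=G(\sigma(y)),\qquad G(s)=s-\frac{s}{\ell f_i(s)}. \tag{6}
$$
It is continuous and strictly increasing in $\bar y$, and tends to $z_i(0)>1$ as $y\to0$.

**Lemma 3.** Suppose that Assumptions 1–3 hold. There is $\epsilon>0$ such that, for every $y\in(0,\epsilon)^{n-1}$, the function $s\mapsto C(s,y)$ extends from $(0,1)$ to a positive analytic function on $(0,\sigma(y))$. This extension tends to $0$ as $s\uparrow\sigma(y)$.

*Proof:* Let $\mathcal O_t=\prod_j[0,z_j(t))$. By (4), for $x\in\mathcal O_t$ the vector $T_t(x)$ is nonnegative and has the same zero entries as $x$.

Start the system at time $1$ on the segment $\mathcal K=\{se_i:0\le s\le M_i(0)\}$. The trajectory has the form $s_te_i$, with $s_{t+1}=\phi_{i,t}(s_t)$. Assumption 3 and induction give
$$
0\le s_{t+1}\le s_t\le M_i(0)<z_i(t)\qquad(t\ge1).
$$
Since $\ell_i(t)\ge\beta$, the value $s_t$ falls by at least $\beta f_i(1/2)/2$ per step while it exceeds $1/2$. Hence there is $\tau\ge2$ such that $s_\tau\le1/2$ for every starting point in $\mathcal K$.

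Let $\mathcal U$ be the set of states at time $1$ whose trajectory lies in $\mathcal O_t$ for $1\le t<\tau$, and in $[0,1)^n$ at time $\tau$. This set is relatively open in $[0,\infty)^n$ and contains $\mathcal K$. The map $\Phi=T_{\tau-1}\circ\dots\circ T_1$ is continuous on $\mathcal U$, preserves the set of zero entries, and is analytic on $\mathcal U\cap(0,\infty)^n$.

Now let $y$ be small and positive, and let $0<s\le\sigma(y)$. The $i$th entry of $T_0(s,y)$ lies in $[0,\,M_i(0)+\ell f_i(\sigma(y))\bar y]$. For $j\ne i$, the $j$th entry is positive and at most $y_j+f_j(y_j)\sigma(y)$. So the distance from $T_0(s,y)$ to the compact set $\mathcal K$ tends to zero with $y$, uniformly in $s$. For small enough $\epsilon$, it follows that $T_0(s,y)\in\mathcal U$.

The function
$$
s\mapsto C_\tau\big(\Phi(T_0(s,y))\big)
$$
is therefore positive and analytic on $(0,\sigma(y))$. By (3), it equals $C(s,y)$ for $s<1$. As $s\uparrow\sigma(y)$, the argument of $C_\tau$ tends to a point of $[0,1)^n$ whose $i$th entry is zero. Lemma 2 completes the proof. ∎

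*Proof of Theorem 1:* By analyticity, $C=\tilde C$ on $(0,1)^n$. Fix $i$, and take $\epsilon$ small enough for Lemma 3 to apply to both systems.

Let $y\in(0,\epsilon)^{n-1}$ and suppose that $\sigma(y)<\tilde\sigma(y)$. The two extensions agree on $(0,\sigma(y))$. At $\sigma(y)$ the first tends to zero and the second is positive, a contradiction. By symmetry, $\sigma(y)=\tilde\sigma(y)$.

Take $y=\delta\mathbf 1$ with $0<\delta<\epsilon$. The weighted average $\bar y$ equals $\delta$ in both systems. By (6), $G=\tilde G$ on the interval swept out by $\sigma(\delta\mathbf 1)$. By analyticity,
$$
\ell_i(0)f_i=\tilde\ell_i(0)\tilde f_i\quad\text{on }[0,\infty).
$$
Thus $G=\tilde G$ everywhere. Applying (6) to a general $y\in(0,\epsilon)^{n-1}$ shows that the two weighted averages coincide, that is,
$$
w_{ij}(0)/\ell_i(0)=\tilde w_{ij}(0)/\tilde\ell_i(0)\qquad(j\ne i).
$$
These two identities say that $T_0$ and $\tilde T_0$ have the same $i$th entry. Since $i$ was arbitrary, $T_0=\tilde T_0$.

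By (3), $C_1=\tilde C_1$ on $T_0((0,1)^n)$. This set has nonempty interior, because the derivative of $T_0$ at $c\mathbf 1$ is $I-F(c\mathbf 1)L(0)$, which is invertible for small $c>0$. The systems started at time $1$ again satisfy Assumptions 1–3, so induction gives $T_t=\tilde T_t$ for all $t$.

This means that $w_{ij}(t)f_i=\tilde w_{ij}(t)\tilde f_i$ for all $j\ne i$ and all $t$, which is equivalent to (5). ∎

**Remark 2.** The rescaling (5) changes no trajectory, so no observation could detect it. The theorem uses only opinions in $(0,1)$, since larger values enter solely through analytic continuation. The point $\sigma(y)$ exists because a discrete update can overshoot and land exactly on the stubborn opinion. □

We turn to finite data. Fix $\beta$, $B$, and functions $f_i$ satisfying Assumption 2. Let $\mathcal A$ be a compact set of stochastic matrices with positive diagonals and with positive entries at least $\beta$. Suppose that every sequence drawn from $\mathcal A$ satisfies Assumption 3. Let $\mathcal S$ consist of those sequences that also satisfy Assumption 1 with the given $B$. This set is shift invariant and compact in the product topology.

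Fix a cube $Q=[a,b]^n$, with $0<a<b<1$, such that
$$
2f_i(b)+(b-a)\max_{[a,b]}f_i'\le\tfrac12\qquad(i\in[n]). \tag{7}
$$
Such cubes always exist. Any $b\le1/6$ works for stubborn positives, and any $b\le1/3$ for stubborn neutrals.

**Theorem 2.** In this setting, the following hold.

(i) For every $\tau$ and $\epsilon>0$, there are a finite set $X\subset Q$ and $\delta>0$ with the following property. If two sequences in $\mathcal S$ satisfy $|C-\tilde C|\le\delta$ on $X$, then $|w_{ij}(t)-\tilde w_{ij}(t)|<\epsilon$ for all $i,j$ and all $t\le\tau$. If $\epsilon\le\beta$, their graphs coincide up to time $\tau$.

(ii) Suppose that $\mathcal A$ is finite. There are an integer $N$ and $\Lambda>1$ with the following property. For almost every $(x^1,\dots,x^N)\in Q^N$, there is $\kappa>0$ such that, for every $t$ and every two sequences in $\mathcal S$ that first differ at time $t$,
$$
\kappa\Lambda^{-t}\le\max_{l\in[N]}|C(x^l)-\tilde C(x^l)|\le2K\theta^t. \tag{8}
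$$
In particular, the $N$ numbers $C(x^l)$ determine the whole sequence within $\mathcal S$.

*Proof:* By (2), the restriction of $C$ to $Q$ depends continuously on the sequence, in the uniform norm.

(i) The pairs of sequences that violate the conclusion form a compact set. On it, $\max_Q|C-\tilde C|$ is continuous, and positive by Theorem 1. It is therefore at least $3\delta$ for some $\delta>0$. Lemma 1 and Cauchy's estimates give a common Lipschitz constant for all the consensus maps on $Q$, so a sufficiently fine grid $X$ works.

(ii) The upper bound follows from (2). For the lower bound, let $\mathcal G$ be the set of differences $C-\tilde C$ over pairs in $\mathcal S$ with $W(0)\ne\tilde W(0)$. It is compact in the uniform norm on $Q$, and by Theorem 1 it does not contain zero. By Lemma 1 and Vitali's theorem, convergence in $\mathcal G$ implies convergence of all derivatives near $Q$.

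We first show that there are $K_2,\mu>0$ such that
$$
\operatorname{vol}\{x\in Q:|g(x)|\le\delta\}\le K_2\delta^\mu\qquad(g\in\mathcal G,\ \delta>0). \tag{9}
$$
For each $(g,x)\in\mathcal G\times Q$, analyticity gives a unit vector $v$ and an order $r\ge0$ with $\partial_v^rg(x)\ne0$. This derivative stays bounded away from zero on a ball around $x$, for all members of $\mathcal G$ near $g$. Finitely many such neighborhoods cover $\mathcal G\times Q$.

If $r=0$, the ball contributes nothing for small $\delta$. If $r\ge1$, we use the standard sublevel estimate [16]: when $|h^{(r)}|\ge c>0$ on an interval, the set $\{|h|\le\delta\}$ has measure at most $A_r(\delta/c)^{1/r}$, with $A_r$ depending only on $r$. Applying it on lines parallel to $v$ and integrating proves (9).

Next, two pairs of sequences with the same first $t$ matrices give members of $\mathcal G$ within $4K\theta^t$ of each other. There are at most $|\mathcal A|^{2t}$ choices of these matrices. Thus, for some $K_3$ and $d_0$, and all $\delta\le1$, the set $\mathcal G$ contains a $\delta$-net of size at most $K_3\delta^{-d_0}$.

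Choose an integer $N\ge(d_0+1)/\mu$. Let $\mathcal E_\delta\subset Q^N$ be the set of tuples for which some $g\in\mathcal G$ satisfies $|g(x^l)|\le\delta$ for all $l$. Replacing $g$ by a nearby member of the net and using (9), we obtain
$$
\operatorname{vol}\mathcal E_\delta\le K_3\delta^{-d_0}\big(K_2(2\delta)^\mu\big)^N\le K_4\delta\qquad(\delta\le1). \tag{10}
$$

If two sequences first differ at time $t$, then $C-\tilde C=g\circ\Psi$, where $g\in\mathcal G$ and $\Psi=T_{t-1}\circ\dots\circ T_0$. There are at most $|\mathcal A|^t$ such maps $\Psi$. By (7), every update map satisfies $\|DT-I\|\le1/2$ on $Q$. It is therefore injective on $Q$, with Jacobian determinant at least $2^{-n}$ in absolute value. Taking the preimage under $\Psi$ in each of the $N$ factors thus multiplies volume by at most $2^{nNt}$.

Put $\Lambda=2^{nN+1}|\mathcal A|$ and let $0<\kappa\le1$. By (10), the tuples that violate the lower bound in (8), for some $t$ and some pair, have total volume at most
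$$
\sum_{t\ge0}|\mathcal A|^t\,2^{nNt}K_4\kappa\Lambda^{-t}=2K_4\kappa .
$$
Letting $\kappa\to0$ proves the claim. ∎

**Remark 3.** By (8), knowing the $N$ outcomes to within $\kappa\Lambda^{-t}/3$ determines $W(0),\dots,W(t)$. So $O(t)$ digits suffice. The upper bound in (8) shows that this order is also needed to separate sequences that first differ at time $t$. The constants $N$ and $\Lambda$ come from compactness, and we have no explicit bounds for them. □

### B. Mixed Individuals

*Motivation:* Two directions proposed in [10] are stubborn extremists, with $f_i(x)=1-x^2$, and networks containing several types of individual. Lemma 3 does not cover these cases. We treat them when the network repeats periodically, as with a fixed cycle of meetings. The argument is algebraic, and it recovers the networks in reverse order.

*Analysis:* Let each $f_i$ be a polynomial of degree $k_i\ge1$, with leading coefficient $\alpha_i$ and with values in $(0,1]$ on $\mathcal J$. Put $k=\min_ik_i$. When the graph of $W(t)$ is strongly connected, let $\pi(t)$ be the positive vector with $\pi(t)^\top L(t)=0$ and $\pi(t)^\top\mathbf 1=1$.

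**Assumption 4.** The sequence $W(t)$ is periodic, each of its graphs is strongly connected, and
$$
\nu(t):=\sum_{i:\,k_i=k}\pi_i(t)/\alpha_i\ne0\qquad\text{for all }t.
$$

The last condition holds if the leading coefficients of the agents of least degree have one sign. It thus holds for identical agents. It also holds for any mixture of stubborn positives, neutrals and extremists that contains a stubborn positive, with $\mathcal J=(0,1)$ on the original scale. For neutrals and extremists alone, it requires that the neutrals not hold exactly half the mass of $\pi(t)$.

**Theorem 3.** Fix nonconstant polynomials $f_i$ as above. Suppose that two sequences satisfy Assumptions 1 and 4, possibly with different periods. If their consensus maps agree on a nonempty open subset of $\mathcal J^n$, then $W(t)=\tilde W(t)$ for all $t$.

We expand the level set $\{C_t=c\}$ around $c\mathbf 1$. Its coefficients are rational in $c$, so we may let $c\to\infty$. Call a formal power series in $\xi_1,\dots,\xi_n$ *reduced* if it depends only on the differences $\xi_i-\xi_n$ and has no terms of degree less than two.

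**Lemma 4.** Suppose that Assumptions 1 and 4 hold. Fix $t$, and define
$$
\Theta(y)_i=-(1+y_i)^{k_i}\,(L(t)y)_i .
$$
There are a vector $\bar p$ with $\bar p^\top\mathbf 1=1$, a nonzero multiple $\bar q$ of $\pi(t)$, and a reduced real series $\bar g$ such that
$$
\bar q^\top\Theta(y)=\bar g(\Theta(y))\qquad\text{on the hyperplane }\bar p^\top y=0, \tag{11}
$$
as an identity of formal series. Moreover, $\bar q$ and $\bar g$ are determined by $C_{t+1}$ and the $f_i$.

*Proof:* We treat all $t$ together, counting time modulo the period. A superscript $(d)$ denotes the homogeneous part of degree $d$.

*Step 1: rationality.* For $c\in\mathcal J\setminus\{0\}$, let $E_t(\eta)$ be the Taylor series of $C_t(c\mathbf 1+c\eta)/c-1$. In the variable $\eta$, the map over one period is polynomial in $(c,\eta)$ and fixes $0$. Its linear part $A(c)$ is a primitive stochastic matrix.

By (3), the difference $E_t^{(d)}(\eta)-E_t^{(d)}(A(c)\eta)$ is a polynomial expression in $c$, $\eta$ and the coefficients of $E_t$ of lower degree. Also, $E_t^{(d)}(\mathbf 1)$ equals $1$ for $d=1$ and $0$ for $d>1$.

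These linear equations determine $E_t^{(d)}$ uniquely. Indeed, the difference $H$ of two solutions satisfies $H(\eta)=\lim_{j\to\infty}H(A(c)^j\eta)=0$, because $A(c)^j\eta$ tends to a multiple of $\mathbf 1$. By Cramer's rule and induction, each coefficient of $E_t$ agrees with a rational function of $c$ at all but finitely many points.

From now on we regard $E_t$ as a formal series over $\mathbb R(c)$. All limits and $O(\cdot)$ bounds are coefficientwise, as $c\to\infty$. Put
$$
D=F(c\mathbf 1),\qquad R(\eta)=\operatorname{diag}\!\Big(\frac{f_i(c+c\eta_i)}{f_i(c)}\Big),\qquad \Theta_t(\eta)=D^{-1}\eta-R(\eta)L(t)\eta .
$$
Then $D^{-1}=O(c^{-k})$ and $\Theta_t\to\Theta$, and (3) becomes
$$
E_{t+1}(D\Theta_t(\eta))=E_t(\eta). \tag{12}
$$

*Step 2: linear terms.* Write $E_t^{(1)}(\eta)=p_t^\top\eta$. Then
$$
p_t^\top\mathbf 1=1,\qquad (Dp_{t+1})^\top L(t)=(p_{t+1}-p_t)^\top .
$$
Let $e$ be the largest degree in $c$ of any entry of any $Dp_t$. Since $c^{-e}p_t\to0$, the second equation gives $c^{-e}Dp_{t+1}\to\omega_t\pi(t)$, for numbers $\omega_t$ that are not all zero. The first equation then gives
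$$
c^{k-e}=\sum_ic^{-e}(Dp_{t+1})_i\,\frac{c^k}{f_i(c)}\longrightarrow\omega_t\nu(t).
$$
By Assumption 4, $e=k$ and $\omega_t=1/\nu(t)$ for every $t$. Set $q_t=c^{-k}Dp_t$. We conclude that $q_{t+1}\to\pi(t)/\nu(t)$, and that $p_t=c^kD^{-1}q_t$ has a finite limit.

*Step 3: higher terms.* Both $p_t^\top\mathbf 1$ and $q_t^\top\mathbf 1$ are nonzero. The formal implicit function theorem therefore gives unique reduced series $h_t$ and $g_t$ with the following properties. The hypersurface $E_t(\eta)=0$ is parametrized by
$$
\eta_t(\xi)=\xi-(p_t^\top\xi)\mathbf 1+h_t(\xi)\mathbf 1 .
$$
In the variable $\zeta=D^{-1}\eta$, it has the equation $q_t^\top\zeta=g_t(\zeta)$. Comparing these descriptions, and using (12), we get
$$
h_t=c^kg_t(D^{-1}\eta_t), \tag{13}
$$
$$
q_{t+1}^\top\Theta_t(\eta_t)=g_{t+1}(\Theta_t(\eta_t)). \tag{14}
$$

We claim that $g_t=O(1)$ and $h_t=O(1/c)$. Suppose that this holds for all $t$ in degrees below $d$, where $d\ge2$. Let $m\ge0$ be the least integer such that $g_t^{(d)}=O(c^m)$ for all $t$. It exists by periodicity.

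Every term of degree $d$ on the right of (13) contains at least two factors from $D^{-1}$, and involves $h_t$ only in degrees below $d$. Hence $h_t^{(d)}=O(c^{m-k})=O(c^{m-1})$. The terms of degree $d$ in (14) now give
$$
g_{t+1}^{(d)}(Z_t\xi)=O(1)+O(c^{m-1}),\qquad Z_t=(D^{-1}-L(t))(I-\mathbf 1p_t^\top).
$$
We have $Z_t\mathbf 1=0$ and $Z_t\to-L(t)$. Zero is a simple eigenvalue of $L(t)$, so $L(t)$ is invertible modulo $\mathbf 1$. Thus $Z_t$ has a bounded inverse modulo $\mathbf 1$.

Since $g_{t+1}$ is reduced, it follows that $g_{t+1}^{(d)}=O(1)+O(c^{m-1})$ for all $t$. Minimality forces $m=0$, and the claim follows by induction.

Letting $c\to\infty$ in (14) gives (11), with $\bar p=\lim p_t$, $\bar q=\lim q_{t+1}$ and $\bar g=\lim g_{t+1}$. The last two were constructed from $C_{t+1}$ and the $f_i$ alone. ∎

*Proof of Theorem 3:* We show that $C_{t+1}=\tilde C_{t+1}$ implies $W(t)=\tilde W(t)$. By (3), it then also implies $C_t=\tilde C_t$. For a common period $P$ we have $C_P=C_0=\tilde C_0=\tilde C_P$, so the theorem follows by downward induction.

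Suppose that $C_{t+1}=\tilde C_{t+1}$, and drop $t$ from the notation. By Lemma 4, the two systems have the same $\bar q$ and $\bar g$, and hence the same $\pi$. For $u$ with $\mathbf 1^\top u=0$, let $\Gamma u$ be the unique solution of
$$
L\,\Gamma u=\operatorname{diag}(\pi)^{-1}u,\qquad \bar p^\top\Gamma u=0 .
$$
Define $\tilde\Gamma$ in the same way for the second system.

Fix $i\ne j$, and put $v=\Gamma(e_i-e_j)$ and $\tilde v=\tilde\Gamma(e_i-e_j)$. Since $v$ is not a multiple of $\mathbf 1$,
$$
v_i-v_j=\sum_l\pi_lv_l(Lv)_l=\tfrac12\sum_{l,r}\pi_lw_{lr}(v_l-v_r)^2>0 .
$$
Likewise $\tilde v_i>\tilde v_j$.

On the second system's hyperplane, $\tilde\Theta$ has an invertible linear part modulo $\mathbf 1$. So there is a formal curve $y(s)$ in that hyperplane, with $y(0)=0$, such that $\tilde\Theta(y(s))=\Theta(sv)$ modulo $\mathbf 1$. Both sides satisfy $\bar q^\top\zeta=\bar g(\zeta)$, and $\bar q^\top\mathbf 1\ne0$. They are therefore equal.

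The entries of $\Theta(sv)$ other than $i$ and $j$ vanish, so the same is true of $\tilde Ly(s)$. As $\pi^\top\tilde L=0$, this gives $y(s)=\tilde s\,\tilde v$ for a formal series $\tilde s=\tilde s(s)$. The remaining two entries read
$$
U_l(s):=s(1+v_ls)^{k_l}=\tilde s(1+\tilde v_l\tilde s)^{k_l},\qquad l\in\{i,j\}. \tag{15}
$$
In particular, $\tilde s=s+O(s^2)$.

We use the polynomial form of Lüroth's theorem [17]: a field between $\mathbb C$ and $\mathbb C(s)$ that contains a nonconstant polynomial is generated by a polynomial. Let $V$ generate $\mathbb C(U_i,U_j)$, with $V(0)=0$. Then $U_i$ and $U_j$ are polynomials in $V$ without constant term, so $V$ divides both. Their greatest common divisor is $s$, because $v_i\ne v_j$. Hence $\mathbb C(U_i,U_j)=\mathbb C(s)$.

The same argument applied to the right side of (15) shows that this field is $\mathbb C(\tilde s)$. So $\tilde s$ is a fractional linear function of $s$. By (15) it has no finite pole, and therefore $\tilde s=s$. Comparing the coefficients of $s^2$ in (15) gives $v_i=\tilde v_i$.

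We have shown that $\Gamma(e_i-e_j)$ and $\tilde\Gamma(e_i-e_j)$ have the same $i$th entry. For fixed $i$, the vectors $e_i-e_j$ span the domain of $\Gamma$, so $\Gamma=\tilde\Gamma$. Thus $L$ and $\tilde L$ agree on the range of $\Gamma$, which is the hyperplane $\bar p^\top y=0$. Both vanish on $\mathbf 1$, so $L=\tilde L$. ∎

**Remark 4.** The last paragraph parallels the classical recovery of a Markov chain from its mean first passage times [18]. Theorem 3 needs neither a stubborn opinion nor Assumption 3. In exchange, it requires known susceptibilities, periodicity, and connectivity at each step. □

## IV. Examples

The following examples use the opinion scale of Section III-A.

**Example 1.** Take three stubborn positives arranged in a circle. At each step, either all of them listen clockwise or all listen counterclockwise, with weight $1/2$. There are uncountably many such schedules, and all their matrices are doubly stochastic. For every schedule, the DeGroot model returns the arithmetic mean, and the continuous-time polar model returns the geometric mean.

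In the discrete-time polar model, (6) gives $\sigma(y)=\bar y+2$. For agent $1$, this is $2+y_2$ or $2+y_3$, according to the direction used at time $0$. By Theorem 1, no two schedules have the same consensus map. By Theorem 2, finitely many outcomes distinguish all of them. □

**Example 2.** The requirement $\ell_i(t)>0$ cannot simply be removed from Theorem 1. Inserting a step with $W(t)=I$ leaves $C$ unchanged. So does exchanging two consecutive steps in which disjoint pairs of agents talk while everyone else is idle. □

**Example 3.** Nonlinearity alone is not enough. Keep the schedules of Example 1, and take $f_i(s)=2s/(1+s)$. This function is analytic and increasing, and agrees with the stubborn positive function at $0$ and $1$. If agent $i$ listens to agent $j$, then
$$
x_i(t+1)=x_i(t)\,\frac{1+x_j(t)}{1+x_i(t)},
$$
which is a known discretization of the Burgers equation. The product $x_1x_2x_3$ is conserved, so every schedule returns the geometric mean. Thus the unboundedness in Assumption 2 cannot simply be dropped, and Theorem 3 does not extend to all nonconstant rational functions. □

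## V. Conclusions

We have shown that the outcome of a discrete-time polar discussion, viewed as a function of the initial opinions, can determine the discussion completely. Under Assumptions 1–3, it determines every update map of an infinite sequence of networks. With known susceptibilities and finitely many possible weight matrices, a bounded number of outcomes already does so. For known nonconstant polynomial susceptibilities, it determines every periodic sequence satisfying Assumptions 1 and 4.

Three questions remain open. We do not know whether the inequality $M_i(t)<z_i(r)$ in Assumption 3 is needed for stubborn positives. We do not know whether aperiodic sequences are determined for stubborn extremists. Finally, explicit constants in Theorem 2 and an efficient reconstruction method would be needed to apply these results to data.
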